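# Online selection of sporadic measurements in presence of bounded disturbances: a √n threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of measurements that a guaranteed state estimator needs when it must decide online which sensors to read. The plant is any linear time-varying system of order $n$ with bounded disturbances. A reading is a strip or an equality constraint. The output of each sensor, read or not, must be known within a tolerance lying between $1$ and $\alpha$ times its noise bound. Let $N^*$ be the number of readings of the best schedule designed with the whole model in hand. A threshold rule meets the tolerances up to a factor $14\sqrt n$ with $O(\log(2n\alpha))(N^*+n)$ readings, on every horizon and without any stability or observability assumption. The exponent $1/2$ cannot be lowered. For fixed $\alpha\ge4$ and tolerances relaxed by $n^\theta$, the best ratio to $N^*$ that a causal rule can guarantee is bounded if $\theta>1/2$, and equals $\exp(n^{1-2\theta+o(1)})$ if $0<\theta<1/2$.

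A recursive version, which stores one ellipsoid and at most $H$ steps of data, obeys the first bound with $N^*+nT/H$ in place of $N^*$ on a horizon $T$. With positive tolerances relaxed by $120n$, the threshold rule takes no more readings than the number of bits needed by any encoder of the outputs, causal or not.

## 1. INTRODUCTION

One attraction of set-membership estimation, apparent since [FH82, DH87], is that many measurements can be ignored without losing the guarantee. How many have to be kept is much less understood.

Becis-Aubry [Bec20] designed an ellipsoidal estimator for linear time-varying systems whose measurements are linear constraints arriving at instants unknown beforehand (see also [Bec22]). Its stability is studied under a *sporadic observability* hypothesis, which bears on windows holding a fixed number of measurement instants. Like the conditions in [CWZ22], this hypothesis presupposes that enough measurements arrive. It leaves open which ones the estimator should ask for, and how sporadic they may be.

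Rules that request a measurement when the uncertainty is large were studied for time-invariant plants, in the stochastic setting [TD14, LDQ15] and with bounded errors [BGHA15]. We know of no bounded-error result that compares such a rule with the best schedule on an arbitrary time-varying plant.

The closest quantitative results are static. For a constant vector in $\mathbb R^n$, online row selection and streaming ellipsoidal rounding have guarantees that involve $n$ and the logarithm of a condition number [CMP16, WY22, MMO22]. Applied to a trajectory, they would replace $n$ by the total number of disturbance variables. For general sets of signals, the comparisons of greedy selection or sampling with optimal approximation lose the square root of the number of samples [DPW13, KPUU24]. Both losses grow with the horizon.

Here the loss does not depend on the horizon or on the matrices. Suppose that every tolerance lies between $1$ and $\alpha$ times the corresponding noise bound, and that the online rule may exceed the tolerances by a factor $L$.

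- For $L>7\sqrt n$, the threshold rule takes at most $\frac{\log(2\alpha L\sqrt n)}{\log(L/(7\sqrt n))}(2N^*+n)$ readings (Theorem 3.4). For $L\ge14\sqrt n$ and $\alpha\ge L^2$, no causal rule improves this ratio by more than an absolute constant.
- For $L=n^{\theta}$, $0<\theta<1/2$ and $\alpha\ge4$, every causal rule has a ratio exponential in a power of $n$, even with exact sets and unlimited computation (Theorem 5.1). The factor $\sqrt n$, familiar as the conservatism of ellipsoids, is thus also the price of not knowing the future model.
- The rule has a fixed-memory implementation, at the cost of an extra reading rate that decreases with the memory (Theorem 4.1).
- For positive tolerances and $L>60n$, it can be compared with arbitrary non-causal encoders (Theorem 5.3).

Tolerances are placed on measurable outputs. This includes the requirement that the *whole* state error set stay within a factor $\alpha$ of the one given by all the sensors (Lemma 2.2). One-sided constraints are not covered.

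Several tools are borrowed. Lemma 3.2 is the volume argument of the ellipsoid method, close to [FH82] and to bounds on the eluder dimension [RV13]. The use of the Hahn–Banach theorem comes from optimal recovery [MR77], and entrywise powers of a matrix from [Alo09]. Nearly orthogonal vectors masked by noise are the basis of the lower bounds in [DKWY20, LSW20]. The new steps are the reduction of an arbitrarily long window to dimension $O(n)$, the accounting across windows, the nested lower-bound construction, and the gluing argument of Theorem 5.3.

Section 2 formulates the problem. Section 3 presents the selection rule and Section 4 the recursive estimator. Optimality is studied in Section 5, and the lower bounds are proved in the Appendix.

**Notations and definitions**

1. $\mathcal B_p$ is the unit ball of the $p$-norm, sums of sets are Minkowski sums, and $\log$ is the natural logarithm.
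2. A *symmetric set* is a nonempty compact convex set $\mathcal S=-\mathcal S$, possibly flat. The norm on its span with unit ball $\mathcal S$ is $\|\cdot\|_{\mathcal S}$. Volumes are taken in the span, with $\operatorname{vol}\{0\}=1$.
3. An *ellipsoid* is a linear image of $\mathcal B_2$, possibly degenerate.
4. Let $\mathcal U\subset\mathcal S$ be symmetric sets with the same span, of dimension $d$. A subset of $\mathcal S$ whose points are more than $1$ apart for $\|\cdot\|_{\mathcal U}$ has at most
$$3^d\operatorname{vol}\mathcal S/\operatorname{vol}\mathcal U\tag{1}$$
points, because the translates of $\frac12\mathcal U$ by these points are disjoint and lie in $\frac32\mathcal S$. By the same argument, $2\mathcal S$ is covered by at most $5^d$ translates of $\mathcal S$.

## 2. PROBLEM FORMULATION

Consider the system
$$x_k=A_{k-1}x_{k-1}+\tau_{k-1}+R_{k-1}\nu_{k-1},\qquad x_0\in\hat x_0+\mathcal E_0,\qquad\|\nu_k\|_\infty\le1,\tag{2}$$
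where $x_k\in\mathbb R^n$, $\nu_k\in\mathbb R^m$, $\tau_k$ is a known input and $\mathcal E_0$ is an ellipsoid.

At step $k\ge1$, a finite and possibly empty set $\mathscr P_k$ of sensors is available. These index sets are disjoint. The sensor $j\in\mathscr P_k$ has output $s_j=f_j^Tx_k$. If it is read, it returns $y_j$ with
$$|y_j-s_j|\le\gamma_j .$$
It is called a *strip* if $\gamma_j>0$ and an *equality* if $\gamma_j=0$. A sensor that is not read at its step cannot be read later. In either case, $s_j$ is to be estimated at the end of step $k$ within a tolerance $\varepsilon_j$.

**Assumptions 2.1.**

1. There is $\alpha\ge1$ such that $\gamma_j\le\varepsilon_j\le\alpha\gamma_j$ for all $j$.
2. The data $A_{k-1},\tau_{k-1},R_{k-1}$ and $(f_j,\gamma_j,\varepsilon_j)_{j\in\mathscr P_k}$ are revealed at step $k$. They are otherwise arbitrary.

An *error trajectory* is a solution of $e_k=A_{k-1}e_{k-1}+R_{k-1}\nu_{k-1}$, together with its noise sequence. It has *unit noise* if all $\|\nu_k\|_\infty\le1$. For $j\in\mathscr P_k$ we write $s_j(e)=f_j^Te_k$, and we say that $e$ *passes* $j$ if $e_k$ belongs to $\mathcal D_j:=\{x:|f_j^Tx|\le\gamma_j\}$.

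A *schedule* $\mathcal K$ is a set of sensors. Its error sets are $\mathcal X_0(\mathcal K)=\mathcal E_0$ and
$$\mathcal X_k(\mathcal K)=\big(A_{k-1}\mathcal X_{k-1}(\mathcal K)+R_{k-1}\mathcal B_\infty\big)\cap\bigcap_{j\in\mathcal K\cap\mathscr P_k}\mathcal D_j .$$
We write $\mathcal X_k$ for the error set when all the sensors are read. For $L\ge1$, the schedule is *$L$-accurate* if $|f_j^Tx|\le L\varepsilon_j$ for all $k$, all $j\in\mathscr P_k$ and all $x\in\mathcal X_k(\mathcal K)$.

**Lemma 2.2.**

1. An $L$-accurate schedule allows every $s_j$ to be estimated within $L\varepsilon_j$. Conversely, let a deterministic procedure guarantee these errors, possibly adapting its choices to the readings. When $x_0=\hat x_0$ and all noises vanish, it reads an $L$-accurate schedule.
2. If $\mathcal K$ is $L$-accurate, then $\mathcal X_k\subset\mathcal X_k(\mathcal K)\subset\alpha L\mathcal X_k$ for all $k$. When $\varepsilon_j=\alpha\gamma_j$ for all $j$, the converse holds.

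**Proof.** 1. Take two trajectories of (2) consistent with the readings. Half their difference is an error trajectory from $\mathcal E_0$, with unit noise, that passes the sensors read. The possible values of $s_j$ therefore form an interval of half-length at most $L\varepsilon_j$, and its midpoint is a suitable estimate.

Conversely, let $e$ be such an error trajectory for the noise-free run, up to the step of $j$. Adding $e$ or $-e$ to the true trajectory can produce the same readings, hence the same choices and estimates. Thus $|s_j(e)|\le L\varepsilon_j$.

2. An error trajectory from $\mathcal E_0$ with unit noise that passes $\mathcal K$ satisfies $|s_j|\le\alpha L\gamma_j$ for all $j$. After division by $\alpha L$, it passes all the sensors. The converse follows from $\mathcal X_k\subset\mathcal D_j$ for $j\in\mathscr P_k$. ∎

Let $N^*(T)$ be the smallest size of a schedule that is $1$-accurate up to step $T$. By Lemma 2.2, it is the smallest worst-case number of readings of any procedure that meets the tolerances, even one that knows the entire model and has unlimited memory.

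**Aims 2.3.** We seek a causal rule, that is, one using only the data revealed and the readings taken so far, such that

1. every $s_j$ is known within $L\varepsilon_j$, for a factor $L$ that does not depend on time or on the matrices;
2. its number $N(T)$ of readings up to step $T$ is comparable to $N^*(T)$ for every $T$;
3. it can be run recursively, with a guaranteed enclosure of the state.

## 3. Measurement selection (threshold rule)

The rule is described from an arbitrary starting step $a$ and a symmetric set $\mathcal E$ such that
$$\mathcal X_a\subset\mathcal E\subset\operatorname{span}\mathcal X_a.\tag{3}$$

> **Algorithm 1.** Set $\mathcal Y_a=\mathcal E$. For $k=a+1,a+2,\dots$:
>
> 1. *Time update.* $\mathcal Y\leftarrow A_{k-1}\mathcal Y_{k-1}+R_{k-1}\mathcal B_\infty$.
> 2. *Measurement update.* Compute $w_j=\max_{x\in\mathcal Y}f_j^Tx$ for $j\in\mathscr P_k$. If some $w_j>L\varepsilon_j$, read a sensor $j$ maximizing $w_j/\varepsilon_j$, set $\mathcal Y\leftarrow\mathcal Y\cap\mathcal D_j$, and repeat this instruction.
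> 3. $\mathcal Y_k\leftarrow\mathcal Y$.

Here $0/0=0$ and $w/0=\infty$ for $w>0$. The loop ends, since a sensor that has been read has $w_j\le\varepsilon_j$.

The *threshold rule* is Algorithm 1 with $a=0$ and $\mathcal E=\mathcal E_0$. Its schedule is $L$-accurate by construction. Each $w_j$ is the value of a second-order cone program in $(e_a,\nu_a,\dots,\nu_{k-1})$.

### 3.1 Equality constraints and first properties

**Lemma 3.1.** Run Algorithm 1 under (3), and consider error trajectories with $e_a\in\mathcal E$ and unit noise.

1. If such a trajectory passes the sensors read up to step $k$, then
$$|s_j(e)|\le L\varepsilon_j\le\alpha L\gamma_j\quad\text{for all sensors of steps }a+1,\dots,k.\tag{4}$$
Moreover, $\mathcal X_k\subset\mathcal Y_k\subset\operatorname{span}\mathcal X_k$.
2. At each step, the algorithm reads no more equalities than any $1$-accurate schedule.
3. Each strip $j$ read at step $k$ has a *witness*: such a trajectory that passes the sensors read before $j$, satisfies (4), and has $s_j(e)=L\varepsilon_j$.

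**Proof.** 1. Inequality (4) is the exit condition of the loop. The inclusion $\mathcal X_k\subset\mathcal Y_k$ follows from $\mathcal X_a\subset\mathcal E$. Choose $\lambda\ge\alpha L$ with $\mathcal E\subset\lambda\mathcal X_a$. Then (4) gives $\mathcal Y_k\subset\lambda\mathcal X_k$.

2. By point 1 and Lemma 2.2, the predicted sets of the algorithm and of the schedule have the same span. Let $r$ be the rank, on this span, of the forms $f_j$ of the equalities in $\mathscr P_k$. Cutting a symmetric set by a strip preserves its span, while an equality intersects the span with $\ker f_j^T$.

Equalities have zero tolerance, so the schedule must contain at least $r$ of them. Each equality read by the algorithm is nonzero on the current span, so the algorithm reads at most $r$.

3. Take a trajectory attaining $w_j$ and multiply it by $L\varepsilon_j/w_j<1$. Point 1 gives (4) before step $k$. At step $k$, (4) follows from the maximality of $w_j/\varepsilon_j$. ∎

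It remains to count the strips.

### 3.2 Intersection of a convex set with a series of strips

**Lemma 3.2.** Let $\Omega$ be a symmetric set of dimension $d\ge1$, and let $K>0$. Let the linear forms $g_1,\dots,g_N$ and the points $u_1,\dots,u_N\in\Omega$ satisfy
$$|g_l(u_i)|\le1\quad(l<i),\qquad g_i(u_i)\ge K.\tag{5}$$
Then $\Omega':=\{u\in\Omega:|g_l(u)|\le1\text{ for all }l\}$ satisfies
$$\operatorname{vol}\Omega'\le d^{d/2}\big(\sqrt{\mathrm ed}/K\big)^N\operatorname{vol}\Omega .$$

**Proof.** By John's theorem [Joh48], $\Omega$ lies in an ellipsoid $\{u^TP_0u\le1\}$ of volume at most $d^{d/2}\operatorname{vol}\Omega$. Put
$$P_i=(1-\tfrac1d)P_{i-1}+\tfrac1d\,g_ig_i^T .$$
By induction, $\{u^TP_iu\le1\}$ contains the points of $\Omega$ at which $|g_1|,\dots,|g_i|\le1$. In particular $u_i^TP_{i-1}u_i\le1$, so $g_i^TP_{i-1}^{-1}g_i\ge K^2$. Therefore
$$\frac{\det P_i}{\det P_{i-1}}=(1-\tfrac1d)^{d-1}\Big(1-\tfrac1d+\tfrac1d\,g_i^TP_{i-1}^{-1}g_i\Big)\ge\frac{K^2}{\mathrm ed},$$
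where the first factor is $1$ if $d=1$. The last ellipsoid contains $\Omega'$. ∎

### 3.3 Reduction of a window to a small dimension

Fix a $1$-accurate schedule $\mathcal K^*$ and a window of steps $(a,b]$. The trajectories on this window depend on arbitrarily many noise variables. Up to the tolerances, however, their outputs are determined by $e_a$ and by the outputs of the sensors of $\mathcal K^*$. The algorithm does not know these coordinates, but each of its readings cuts the set in which they lie.

Let $F_k$ have the columns $f_j$, $j\in\mathcal K^*\cap\mathscr P_k$. Let $\mathcal U_k$ be the image under $F_k^T$ of the intersection of the corresponding sets $\mathcal D_j$, or $\{0\}$ if there are none. Define
$$u(e)=(e_a,F_{a+1}^Te_{a+1},\dots,F_b^Te_b),$$
$$\mathcal U=\mathcal X_a\times\prod_{k=a+1}^b\mathcal U_k,\qquad\Omega=\mathcal E\times\prod_{k=a+1}^b\alpha L\,\mathcal U_k .$$
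By (3), $\mathcal U\subset\Omega$ are symmetric sets with the same span. If $\mathcal K^*$ has $n_k$ strips at step $k$, the dimension of this span is
$$d\le n+\sum_{k=a+1}^b\min(n,n_k).\tag{6}$$
Let $\mathcal T$ be the set of error trajectories on the window that start in $\mathcal E$, have unit noise, and pass all the sensors read by Algorithm 1.

**Proposition 3.3.** Let $L>1$, and let Algorithm 1 read $N$ strips in $(a,b]$. There are linear forms $g_i$ and points $u_i\in\Omega$, $1\le i\le N$, which satisfy (5) with $K=(L-1)/2$, and for which
$$\mathcal U\cup u(\mathcal T)\subset\Omega'.$$

**Proof.** Let $\pi_k$ set to zero the blocks of $u$ after step $k$. It maps each of $\mathcal U$ and $\Omega$ into itself. Let $j\in\mathscr P_k$ be the $i$th strip read.

Suppose that an error trajectory on the window has unit noise and $\pi_ku(e)\in\mathcal U$. Since $e_a\in\mathcal X_a$, it extends back to $\mathcal E_0$ with unit noise, passing all the earlier sensors. The extension passes $\mathcal K^*$ up to step $k$, so $|s_j(e)|\le\varepsilon_j$. By homogeneity,
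$$|s_j(e)|\le\varepsilon_j\max\big(\|\pi_ku(e)\|_{\mathcal U},\|\nu\|_\infty\big)\quad\text{whenever }\pi_ku(e)\in\operatorname{span}\mathcal U,$$
where $\nu$ is the noise sequence on the window.

The pair $(\pi_ku(e),\nu)$ determines $e$. Thus $s_j$ is a linear form of norm at most $\varepsilon_j$ on a subspace of $\operatorname{span}\mathcal U\times\mathbb R^{m(b-a)}$. Extend it by the Hahn–Banach theorem, write the extension as $\tilde g(u)+r(\nu)$, and put $g_i=\tilde g\circ\pi_k/(2\varepsilon_j)$. Then $|g_i|\le1/2$ on $\mathcal U$. Furthermore,
$$\big|2\varepsilon_j\,g_i(\pi_ku(e))-s_j(e)\big|\le\varepsilon_j\tag{7}$$
whenever $e$ has unit noise and $\pi_ku(e)\in\operatorname{span}\mathcal U$. If such a trajectory passes $j$, then (7) and $\gamma_j\le\varepsilon_j$ give $|g_i(\pi_ku(e))|\le1$.

Let $e$ be the witness of $j$, continued with zero noise, and set $u_i=\pi_ku(e)$. By (4), $u_i\in\Omega$. By (7), $g_i(u_i)\ge(L-1)/2$. The witness passes the strips read earlier, and their forms ignore the later blocks. Hence $|g_l(u_i)|\le1$ for $l<i$.

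Finally, a trajectory of $\mathcal T$ satisfies (4) up to step $b$ and passes all $N$ strips. Its image therefore lies in $\Omega'$. ∎

### 3.4 Number of readings

**Theorem 3.4.** Under Assumptions 2.1, the threshold rule is $L$-accurate, and the following hold for every $T$.

1. If $L>7\sqrt n$, then
$$N(T)\le\frac{\log(2\alpha L\sqrt n)}{\log\big(L/(7\sqrt n)\big)}\,\big(2N^*(T)+n\big).$$
2. If $L\ge14$, then
$$N(T)\le2L^{2+1120n/L^2}\log(\alpha L^2)\,\big(N^*(T)+1\big).$$

**Proof.** Let $\mathcal K^*$ be optimal up to step $T$, with $N_s^*$ strips. Both multipliers are at least $1$. By Lemma 3.1(2), it therefore suffices to prove the bounds for the strips alone, with $N_s^*$ in place of $N^*(T)$.

Cut $(0,T]$ into windows, closing each at the first step at which it contains at least $n$ strips of $\mathcal K^*$. There are at most $N_s^*/n+1$ windows. By (6), each has $d\le3n$, and the sum of their dimensions is at most $2N_s^*+n$.

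On a window $(a,b]$, the rule coincides with Algorithm 1 started from its own error set $\mathcal E$ at step $a$. Lemma 2.2 gives $\mathcal X_a\subset\mathcal E\subset\alpha L\mathcal X_a$. Hence (3) holds, and Proposition 3.3 yields
$$\mathcal U\subset\Omega'\subset\Omega\subset\alpha L\,\mathcal U.\tag{8}$$
Let $N$ be the number of strips read in the window. If $d=0$, then (5) forces $N=0$. We may thus assume $d\ge1$ and $N\ge1$.

1. Lemma 3.2 and (8) give
$$N\log\big(K/\sqrt{\mathrm ed}\big)\le d\log\big(\alpha L\sqrt d\big).$$
Since $K\ge3L/7$ and $d\le3n$, we have $K/\sqrt{\mathrm ed}\ge L/(7\sqrt n)$ and $\sqrt d\le2\sqrt n$. Summing over the windows proves the bound.

2. Here $K\ge13L/28$ and $K^2\ge2\mathrm e^3$. Put $p=\lceil6\mathrm e^3n/K^2\rceil\le1+560n/L^2$, and consider the $N\times N$ matrix with entries $g_l(u_i)^p$. Each $g_l^p$ is a homogeneous polynomial of degree $p$ in $d$ variables. The rank $D$ of the matrix therefore satisfies
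$$D\le\binom{3n+p}{p}\le\big(\mathrm e(1+3n/p)\big)^p\le(K/\mathrm e)^{2p}.$$
By (8), the entries are at most $(\alpha L)^p$ in absolute value.

Apply Lemma 3.2 to the intersection of the column space with $(\alpha L)^p\mathcal B_\infty$. Take the coordinates as forms, the columns as points, and $K^p$ in place of $K$. The cut set is the original one scaled by $(\alpha L)^{-p}$, and $\sqrt{\mathrm eD}/K^p\le\mathrm e^{-p/2}$. Consequently
$$Np/2\le D\log\big(\sqrt D(\alpha L)^p\big)\le Dp\log(\alpha L^2).$$
Thus $N\le2L^{2p}\log(\alpha L^2)$ in each window, and summation finishes the proof. ∎

**Remark 3.1.** Take $\varepsilon_j=\alpha\gamma_j$. By Lemma 2.2, $N^*$ is then the least number of readings that keep the whole error set within $\alpha\mathcal X_k$ at all times. The rule keeps it within $14\alpha\sqrt n\,\mathcal X_k$, in every direction, with $O(\log(2n\alpha))(N^*+n)$ readings.

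## 4. The overall state estimation algorithm

The threshold rule uses the entire past. We now replace the past by one ellipsoid from time to time. Each replacement causes an overestimation, and these overestimations can accumulate. The proof charges them to the readings of the optimal schedule.

Fix $L\ge14\sqrt n$ and $H\in\{1,2,\dots,\infty\}$, and put
$$\Gamma=n\log(24n\alpha L).$$

> **Algorithm 2.** Start with $a=0$ and $\mathcal E=\mathcal E_0$. At each step $k$:
>
> 1. Perform step $k$ of Algorithm 1, started from $(a,\mathcal E)$.
> 2. Let $\hat x_k$ be the final state of any trajectory of (2) on $[a,k]$ that starts in $\hat x_a+\mathcal E$ and agrees with the readings taken since step $a$.
> 3. If at least $4\Gamma$ strips have been read since step $a$, or if $k-a=H$, compute an ellipsoid $\mathcal E'$ with
> $$2\mathcal Y_k\subset\mathcal E'\subset4n\,\mathcal Y_k.\tag{9}$$
> Then set $(a,\mathcal E)\leftarrow(k,\mathcal E')$, keep $\hat x_k$, and discard the older data.

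To obtain (9), use a $2$-approximate barycentric spanner. This is a basis of $\operatorname{span}\mathcal Y_k$, made of points of $\mathcal Y_k$, in which every point of $\mathcal Y_k$ has coordinates in $[-2,2]$. It can be found with $O(n^2\log(2n))$ linear optimizations over $\mathcal Y_k$ [AK08]. If $V$ is the matrix of this basis, then $\mathcal E'=4\sqrt n\,V\mathcal B_2$ is suitable, because
$$2\mathcal Y_k\subset4V\mathcal B_\infty\subset\mathcal E'\subset4nV\mathcal B_1\subset4n\mathcal Y_k .$$
The algorithm stores one ellipsoid, its center, and at most $H$ steps of data. Its convex programs have at most $n+mH$ variables.

**Theorem 4.1.** Under Assumptions 2.1, Algorithm 2 has the following properties.

1. The estimate $\hat x_k$ exists, satisfies all the constraints read at step $k$, and $x_k\in\hat x_k+2\mathcal Y_k$.
2. The schedule is $L$-accurate. The stored data determine each current output $s_j$ within $L\varepsilon_j$, and $|s_j-f_j^T\hat x_k|\le2L\varepsilon_j$.
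3. For every $T$,
$$N(T)\le8\log(24n\alpha L)\Big(N^*(T)+n+\frac{nT}{H}\Big).$$

**Proof.** If $x_a\in\hat x_a+\mathcal E$, the true trajectory is a candidate in instruction 2. Half the difference of two candidates ends in $\mathcal Y_k$. Together with (9), this proves point 1 by induction.

Lemma 3.1(1) and (9) show that (3) holds at every restart. The error sets of the selected schedule lie in the sets $\mathcal Y_k$. Point 2 follows from (4), taking midpoints as in Lemma 2.2.

For point 3, fix an optimal $\mathcal K^*$ with $N_s^*$ strips. Again only the strips need to be counted. At each restart, define
$$\Phi=\log\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal X_a}\ge0 .$$
Initially $\Phi=0$. Consider a window $(a,b]$ between consecutive restarts, and let $\Phi'$ be the value at $b$.

*Every window raises $\Phi$ by at most $\Gamma$.* Choose a maximal family of trajectories in $\mathcal T$ whose initial states are more than $1$ apart for $\|\cdot\|_{\mathcal X_a}$. Let $M$ be its size. By (1), $M\le3^n\mathrm e^\Phi$.

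Every trajectory of $\mathcal T$ differs from a member of the family by a trajectory starting in $\mathcal X_a$. This difference has noise at most $2$ and, by (4), outputs at most $2\alpha L\gamma_j$. It therefore ends in $2\alpha L\mathcal X_b$. So $M$ translates of $2\alpha L\mathcal X_b$ cover $\mathcal Y_b$, and (9) gives
$$\Phi'\le\log M+n\log(8n\alpha L)\le\Phi+\Gamma.\tag{10}$$

*A window with many readings and few strips of $\mathcal K^*$ lowers $\Phi$.* Suppose that $\mathcal K^*$ has fewer than $n$ strips in the window, while the algorithm reads $N\ge4\Gamma$ strips. Then $1\le d\le2n$, and
$$\operatorname{vol}\Omega/\operatorname{vol}\mathcal U\le\mathrm e^\Phi(\alpha L)^n .$$
Since $K\ge6.5\sqrt n$, we also have $\sqrt{\mathrm ed}/K\le1/\mathrm e$.

By Proposition 3.3, the images under $u$ of the $M$ chosen trajectories lie in $\Omega'$. They are more than $1$ apart for $\|\cdot\|_{\mathcal U}$. Hence (1) and Lemma 3.2 give
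$$M\le3^d\frac{\operatorname{vol}\Omega'}{\operatorname{vol}\mathcal U}\le(18n\alpha L)^n\,\mathrm e^{\Phi-N}.$$
The first inequality of (10) now yields $\Phi'\le\Phi+2\Gamma-N\le\Phi-2\Gamma$.

*No window has more than $5\Gamma$ strips read.* At a single step $k$, apply Lemma 3.2 to the set
$$\{(f_j^Tx)_{j\in\mathscr P_k}:\ x\in\mathbb R^n,\ |f_j^Tx|\le L\varepsilon_j\text{ for all }j\in\mathscr P_k\},$$
whose dimension is at most $n$. The forms are the coordinates of the strips read, divided by their tolerances. The points are the outputs of the witnesses, and $K=L$. The cut set contains the original one scaled by $1/L$. Since $L/\sqrt{\mathrm en}\ge\mathrm e$, at most $n\log(L\sqrt n)\le\Gamma$ strips are read at this step. Before the last step of a window, fewer than $4\Gamma$ have been read.

*Counting the windows.* Among the windows completed by step $T$, let $q_1$ contain at least $n$ strips of $\mathcal K^*$. Let $q_2$ of the others have at least $4\Gamma$ strips read, and let $q_3$ be the number of remaining ones, which have length $H$. Then $q_1\le N_s^*/n$ and $q_3\le T/H$.

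Since $\Phi$ starts at $0$ and stays nonnegative, $2q_2\le q_1+q_3$. Including the unfinished window, the number of strips read is at most
$$5\Gamma\big(\tfrac32N_s^*/n+\tfrac32T/H+1\big),$$
which proves point 3. ∎

**Remark 4.1.** The enclosure of Algorithm 2 is controlled along the sensor directions. We do not claim that it is tight in other directions. The whole-state statement of Lemma 2.2(2) applies to the exact error sets of the schedule that it selects.

## 5. Optimality analysis

### 5.1 Comparison with all causal rules

Let $\rho(n,L,\alpha)$ be the infimum of the numbers $\rho$ for which there are a causal rule and a constant $c$ with the following property. For all models of order $n$ satisfying Assumptions 2.1, all initial states and noises, and all $T$, the rule estimates each $s_j$ within $L\varepsilon_j$, and
$$\mathbb E\,N(T)\le\rho N^*(T)+c.$$
The rule may use the values read and unlimited memory. It may be randomized, but its error guarantee must hold for every random outcome.

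**Theorem 5.1.** Let $n\ge3$, $L\ge1$, $\alpha\ge4$ and $\ell=\lceil\log(2L)/\log(\alpha/2)\rceil$.

1. $\rho(n,L,\alpha)\ge\frac14n^{-2\ell}\exp\big(n/(100L^2)\big)$.
2. If $\alpha\ge4L$, then $\rho(n,L,\alpha)\ge\frac1{2n^2}(n/2)^{\sqrt n/(12L)}$.
3. If $\alpha\ge4L$ and $L\ge\sqrt n$, then $\rho(n,L,\alpha)\ge\dfrac{\log(\alpha/(4L))}{\log(12L/\sqrt n)}$.

The proof is given in the Appendix.

**Corollary 5.2.**

1. Fix $\alpha\ge4$ and $\theta>0$, and let $n\to\infty$. Then $\rho(n,n^\theta,\alpha)$ is bounded if $\theta>1/2$, and equals $\exp(n^{1-2\theta+o(1)})$ if $\theta<1/2$.
2. For $\alpha=n$ and $L=L(n)\ge1$, the ratio $\rho$ is bounded by a polynomial in $n$, for large $n$, if and only if $\liminf L/\sqrt n>0$.
3. If $n\ge3$, $L\ge14\sqrt n$ and $\alpha\ge L^2$, then
$$\rho(n,L,\alpha)=\Theta\Big(\frac{\log\alpha}{\log(L/\sqrt n)}\Big)$$
with absolute constants, and the threshold rule attains this order.

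**Proof.** 1. Use Theorem 3.4(1) for $\theta>1/2$. For $\theta<1/2$, use Theorems 3.4(2) and 5.1(1), with $\ell=O(\log n)$.

2. The ratio is nonincreasing in $L$, and Theorem 3.4(2) is polynomial at $L=c\sqrt n$ for each fixed $c>0$. If $L/\sqrt n\to0$ along a subsequence, the bound of Theorem 5.1(2) is superpolynomial along it.

3. Compare Theorems 3.4(1) and 5.1(3). Both numerators are of order $\log\alpha$, and both denominators are of order $\log(L/\sqrt n)$. ∎

### 5.2 Comparison with all encoders

A competitor might use other sensors, nonlinear processing, or knowledge of the future trajectory. All such schemes can be compared through the number of bits that they convey, as in data-rate theory [TM04].

Suppose that all $\varepsilon_j>0$. Let $B^*(T)$ be the base-$2$ logarithm of the least number of messages with which an encoder, seeing the entire trajectory up to step $T$, can convey every $s_j$ within $\varepsilon_j$.

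**Theorem 5.3.** Let all $\varepsilon_j>0$, and let $L>60n$.

1. For every $T$, the threshold rule satisfies
$$N(T)\le\frac{B^*(T)}{\log_2(L/(60n))}.$$
2. There is a causal code without delay, whose encoder sees the current outputs exactly, that conveys every $s_j$ within $L\varepsilon_j$. For every $T$, it sends at most
$$\frac{\log(2L)}{\log(L/(60n))}\,B^*(T)$$
bits up to step $T$.

**Proof.** Let $\mathcal K$ be the set of the $N=N(T)$ sensors read, and let $w_j$ be the value computed when $j$ is selected. We prove that
$$\sum_{j\in\mathcal K}\log_2\frac{w_j}{60n\varepsilon_j}\le B^*(T).\tag{11}$$
Since $w_j>L\varepsilon_j$, this implies point 1.

Inserting steps with $A=I$ and $R=0$, we may assume that at most one sensor is read per step. Cut time after every $n$th reading. This gives at most $N/n$ cuts, and windows with at most $n$ readings each. Write $\mathcal Z_a=\mathcal X_a(\mathcal K)$.

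For $j\in\mathcal K$, choose an error trajectory $e^j$ from $\mathcal E_0$, with unit noise, that passes the earlier readings and has $s_j(e^j)=w_j$. Set its noise to zero after that reading. Choose coefficients
$$t_j\in[0,1]\cap\frac{12n\varepsilon_j}{w_j}\mathbb Z .$$
There are at least $\prod_jw_j/(12n\varepsilon_j)$ choices of $t=(t_j)$.

To each choice we associate a trajectory that may jump at the cuts, just after the reading made there. For a window $G=(a,b]$, let $\varphi_G$ be zero before the cut at $a$, and equal to $\frac1n\sum_{j\text{ read in }G}t_je^j$ from that cut on. It starts in $\mathcal Z_a$, has unit noise in $G$, and has zero noise afterwards.

Next define corrections $\chi_G$, from the last window to the first. Each vanishes outside $G$, starts in $\mathcal Z_a$, has unit noise, and passes the readings of $G$. For the last window take $\chi_G=0$. At each cut $a$, fix a covering of $2\mathcal Z_a$ by at most $5^n$ translates of $\mathcal Z_a$. Once $\chi_G$ is known, write the starting state of $\varphi_G+\chi_G$ as $c_a+z$, where $c_a$ is a center of the covering and $z\in\mathcal Z_a$. By the definition of $\mathcal Z_a$, the correction on the preceding window can be chosen to end at $z$.

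The sum $E_t=\sum_G(\varphi_G+\chi_G)$ starts in $2\mathcal E_0$, has noise at most $2$, and jumps by exactly $c_a$ at the cut $a$. There are at most $5^N$ sequences of jumps. So one of them is shared by at least $\prod_jw_j/(60n\varepsilon_j)$ choices. Fix $t^0$ in this class. For every $t$ in the class, $(E_t-E_{t^0})/4$ has no jumps, starts in $\mathcal E_0$, and has unit noise. Adding the noise-free trajectory from $\hat x_0$ gives a trajectory of (2).

Let two choices in the class first differ at the reading $j$, in the window $G$. The difference of their values $s_j(E_t)$ has three contributions:

- the coefficient $t_j$ contributes at least $12\varepsilon_j$ in absolute value;
- the later coefficients of $G$ contribute at most $\varepsilon_j$;
- the two corrections $\chi_G$ contribute at most $2\varepsilon_j$.

After division by $4$, the two outputs differ by at least $9\varepsilon_j/4>2\varepsilon_j$. These trajectories therefore need distinct messages, which proves (11).

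For point 2, run the rule with $\gamma_j=\varepsilon_j$. When $j$ is selected, both ends know an interval of half-length $w_j$ containing $s_j$. Cover it by $\lceil w_j/\varepsilon_j\rceil$ cells of half-length $\varepsilon_j$, and send the index of a cell containing $s_j$. The center of that cell serves as the reading, at a cost of at most $\log_2(2w_j/\varepsilon_j)$ bits. The function $x\mapsto\log(2x)/\log(x/(60n))$ decreases for $x>60n$, so (11) gives the stated total. ∎

**Remark 5.1.** These bounds involve neither $\alpha$ nor an additive cost per step. They remain meaningful when the information rate is far below one bit per step.

## 6. CONCLUSION

For linear time-varying systems with strip and equality measurements, reading the sensor that most exceeds its relaxed tolerance is nearly as economical as the best schedule, once the relaxation is $14\sqrt n$. For fixed $\alpha\ge4$, a smaller power of $n$ forces every causal rule to take exponentially more readings, in a power of $n$, on some model. An estimator that stores one ellipsoid and a finite window has the same guarantee on the outputs, up to an extra reading rate inversely proportional to the window length.

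Two gaps remain. Well below the threshold, the upper and lower bounds on $\log\rho$ differ by a factor of order $\log L$. We have also not determined how much memory is needed to remove the term $nT/H$ from Theorem 4.1.

## A. Appendix: Lower bounds

### A.1 Offers and batches

The state consists of a scalar $s$ and some storage coordinates. Take $\hat x_0=0$, $\mathcal E_0=\mathcal B_2$ and $\tau_k=0$. Each step assigns a new value to one coordinate and leaves the others unchanged. There are two kinds of steps.

- An *offer* assigns $s$, using a fresh noise $|\nu|\le1$. It provides one sensor on $s$, with $\gamma=1/\alpha$ and $\varepsilon=1$.
- A *copy* stores $s$ and provides no sensor.

We run the rule on the zero trajectory with zero readings. By Lemma 2.2, its schedule is $L$-accurate for every random outcome. Repeating the offer $s\leftarrow2L\nu$ forces a reading at every step, so $\rho\ge1$.

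A *batch* is a list of at most $Q$ offers. After the rule has decided on an offer, an independent coin ends the batch with probability $q$. The batch also ends if all $Q$ coins fail. Suppose that a model has $W$ batches, and that the rule takes $N$ readings. The expected number of offers that are read and then followed by a successful coin is at most $q\,\mathbb EN$. Therefore
$$\Pr(\text{the last offer of some batch is read})\le q\,\mathbb EN+W\mathrm e^{-qQ}.\tag{12}$$

Below we construct random models with $N^*\le W$ and bound $\mathbb EN$ from below. Each construction overwrites the coordinates that it uses, so independent copies can be concatenated, and the bound applies to each copy. Averaging the inequality that defines $\rho$ over many copies removes the constant $c$. Hence $\rho$ is at least the lower bound on $\mathbb EN$ divided by $W$.

### A.2 Amplification of the missing information

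Put $\beta_l=2L(2/\alpha)^{\ell-l}$ for $0\le l\le\ell$. Then $\beta_0\le1<\beta_1$ and $\beta_\ell=2L$.

**Lemma A.1.** Suppose that, for $1\le l\le\ell$, there are $Q$ words in $\{-1,1\}^{r_l}$ whose pairwise scalar products are at most $r_l/(2\beta_l)$ in absolute value. If $1+\sum_lr_l\le n$, then $\rho\ge Q/(2n^{2\ell})$.

**Proof.** Use storage blocks $z^l\in\mathbb R^{r_l}$, and define procedures $\Pi_l$ recursively.

The procedure $\Pi_0$ is a batch of offers $s\leftarrow\nu$. For $l\ge1$, the procedure $\Pi_l$ first fills $z^l$: for each coordinate, it runs $\Pi_{l-1}$ and copies $s$ there. It then runs a batch of offers
$$s\leftarrow\frac{\alpha}{2r_l}\,c^Tz^l+\frac\nu2,$$
where $c$ goes through the words of level $l$. The model is $\Pi_\ell$. It has $W\le\prod_l(1+r_l)\le n^\ell$ batches.

Reading the last offer of every batch bounds each stored error by $1/\alpha$, hence the error of each offer by $1$. Thus $N^*\le W$.

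Suppose that the rule reads no last offer during a run of $\Pi_l$. We claim that, for each $|v|\le\beta_l$, some unit noise during this run makes all the outputs read equal to zero and ends with $s=v$.

For $l=0$, take $\nu=v$ at the last offer and $\nu=0$ at the others. For $l\ge1$, let $c$ be the last word offered. Since $2|v|/\alpha\le\beta_{l-1}$, induction allows us to obtain $z^l=(2v/\alpha)c$. The last offer, with zero noise, then has the value $v$. An earlier word $c'$ contributes $v\,c'^Tc/r_l$, which is at most $1/2$ in absolute value and can be cancelled by $\nu/2$. This proves the claim.

For $l=\ell$ and $v=2L$, the claim contradicts $L$-accuracy. So the rule always reads some last offer.

Take $q=\log(2W)/Q$. If $q>1$, the lemma already follows from $\rho\ge1$. Otherwise (12) gives $\mathbb EN\ge Q/(2\log(2W))$. Since $\log(2W)\le W$, we obtain $\rho\ge Q/(2W^2)$. ∎

### A.3 Proof of Theorem 5.1

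**Point 1.** Let $Q=\lfloor\exp(n/(100L^2))\rfloor$. If $Q<2$, the bound is less than $1$ and there is nothing to prove. Otherwise take
$$r_l=\lceil16\beta_l^2\log Q\rceil\le18\beta_l^2\log Q .$$
By Hoeffding's inequality, two independent uniform words of length $r_l$ violate the condition of Lemma A.1 with probability at most $2\exp(-r_l/(8\beta_l^2))\le2/Q^2$. A union bound shows that $Q$ suitable words exist.

Since $\alpha\ge4$, we have $\sum_{l\ge1}\beta_l^2\le16L^2/3$. Hence $1+\sum_lr_l\le100L^2\log Q\le n$. Lemma A.1 applies, and $Q\ge\frac12\exp(n/(100L^2))$ gives the result.

For the other two points, let $r$ be a power of $2$ with $n/2\le r\le n-1$. Let $\psi$ be a nontrivial additive character of the field $\mathbb F_r$, so that $\psi$ takes the values $\pm1$. Weil's bound [LN97, Theorem 5.38] states that a polynomial $P$ over $\mathbb F_r$ of odd degree satisfies
$$\Big|\sum_{x\in\mathbb F_r}\psi(P(x))\Big|\le(\deg P-1)\sqrt r.\tag{13}$$

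**Point 2.** Here $\ell=1$. Put $t=1+\lfloor\sqrt r/(8L)\rfloor$, and take the $Q=r^t$ words $(\psi(P(x)))_{x\in\mathbb F_r}$ with $P=\sum_{i=1}^ta_ix^{2i-1}$. By (13), their pairwise scalar products are at most $(2t-2)\sqrt r\le r/(4L)$ in absolute value. Lemma A.1 applies, and $Q\ge(n/2)^{\sqrt n/(12L)}$.

**Point 3.** For each $a\in\mathbb F_r$, the words $(\psi(ax^3+bx))_x$, $b\in\mathbb F_r$, form an orthogonal basis. By (13), words with different values of $a$ have scalar product at most $2\sqrt r$ in absolute value. Put
$$\mu=8L/\sqrt r\ge8,\qquad t=1+\Big\lfloor\frac{\log(\alpha/(4L))}{\log\mu}\Big\rfloor .$$

First fill a block $z\in\mathbb R^r$ by $r$ runs of $\Pi_0$. Then run $t$ stages, using the $r$ bases cyclically. Stage $i$ consists of the $r$ offers
$$s\leftarrow2L\mu^{i-1}\,\frac{c^Tz}{r}+\frac\nu2,$$
where $c$ goes through its basis. Since $2L\mu^{i-1}\le\alpha/2$, reading the last offers of the $r$ batches is $1$-accurate. Thus $N^*\le r$.

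Suppose that the rule reads none of these last offers. Fix an offer of stage $i$, with word $c$, and arrange that $z=\mu^{1-i}c$. This offer then has the value $2L$ when its noise is zero. The noise-free parts of the preceding offers of the stages are bounded as follows:

- they vanish within stage $i$;
- they are at most $(2L/\mu)(2/\sqrt r)=1/2$ in earlier stages with another basis;
- they are at most $2L\mu^{-r}\le\frac{\sqrt r}{4}8^{1-r}\le1/2$ in earlier stages with the same basis.

All of them can be cancelled by the noise. So the rule must read the chosen offer, and hence all $rt$ offers of the stages. By (12),
$$\mathbb EN\ge rt\,\big(1-q\,\mathbb EN-r\mathrm e^{-qQ}\big).$$
Letting $Q\to\infty$ and then $q\to0$ gives $\rho\ge t$. Since $\mu\le12L/\sqrt n$, point 3 follows. ∎
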